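\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of functional CLTs\\ for subordinated L\'evy models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
S\o jmark and Wunderlich derived functional CLTs for integrals driven by continuous-time random walks (CTRWs) from a general convergence theory for It\^o integrals. We give a direct proof, using one maximal inequality and step functions on a fixed grid. Innovations and waiting times lie in normal domains of attraction of strictly stable laws, with indices $\alpha\in(0,2]$ and $\beta\in(0,1)$. For M1 convergent deterministic integrands, the integrals converge in J1 if the CTRW is uncorrelated, whether coupled or not. They converge in M1 if it is uncoupled and correlated, with non-negative, suitably summable coefficients. The limit integral is defined by continuity and is It\^o's whenever the limit process is a semimartingale. The same inequality gives those authors' propositions in econometrics and insurance, and their propositions in finance for uncoupled prices with continuously accruing interest. For coupled prices, we show that the financial statement can fail.
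\end{abstract}

\section{Introduction}

S\o jmark \& Wunderlich \cite{SW} study weak limits of stochastic integrals against moving averages and CTRWs in four fields of application. Their basic result \cite[Props.~2.1--2.3]{SW}, which we take as their main theorem, says that $\int f_n\dd X^n\Rightarrow\int f\dd X$ for CTRWs $X^n\Rightarrow X$ and deterministic integrands $f_n\to f$ in M1. Its proof is a reduction to two longer papers. For uncorrelated walks, it invokes the continuity theorem for It\^o integrals of \cite{SWtheory}, along with results that verify that theorem's hypotheses of good decompositions and asymptotically vanishing consecutive increments. For correlated walks the first hypothesis can fail, and two further theorems from \cite{SWctrw} are needed.

We prove the three propositions at once, as Theorem \ref{thm:main}. For step integrands the claim is an instance of the continuous mapping theorem. So it suffices to show that small integrands have small integrals, uniformly in $n$. This follows from Doob's inequality, applied to one lag at a time if the walk is correlated, and backwards in time if it is coupled. We use no limit theorem for stochastic integrals and no result of \cite{SW,SWctrw,SWtheory}.

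The proof consists of Lemma \ref{lem:max} and Section \ref{sec:det}. Sections \ref{sec:econ}--\ref{sec:ins} obtain the other five propositions of \cite{SW} from the same lemma, with two necessary changes in finance. The interest term of the price model must be corrected, and coupled prices must be excluded, since \cite[Prop.~4.1]{SW} is false for some of them.

\subsection{Scaling limits of moving averages and CTRWs}\label{sec:setup}

Let $(\theta_k)_{k\in\mathbb Z}$ be i.i.d.\ innovations and $(J_k)_{k\ge1}$ i.i.d.\ positive waiting times. Put $L_k=J_1+\dots+J_k$ and $N(t)=\max\{k\ge0:L_k\le t\}$. As in \cite{SW,SWctrw}, we assume normal attraction, that is,
\begin{equation}\label{eq:doa}
k^{-1/\alpha}(\theta_1+\dots+\theta_k)\Rightarrow Z_1,\qquad k^{-1/\beta}L_k\Rightarrow D_1,
\end{equation}
for a non-degenerate strictly $\alpha$-stable L\'evy process $Z$, $\alpha\in(0,2]$, and a $\beta$-stable subordinator $D$, $\beta\in(0,1)$. The CTRW, its jump times and its clock are
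\[
X^n_t=n^{-\beta/\alpha}\sum_{k=1}^{N(nt)}\zeta_k,\qquad \zeta_k=\sum_{j\ge0}c_j\theta_{k-j},\qquad \sigma_k=\frac{L_k}{n},\qquad E^n_t=\frac{N(nt)}{n^{\beta}}.
\]
Taking instead $J_k=1$, $\beta=1$ and $D_t=t$ gives a \emph{moving average}. Throughout,
\begin{equation}\label{eq:c}
c_j\ge0\quad\text{and}\quad\sum_j c_j^\rho<\infty\quad\text{for some }\rho\in(0,1)\text{ with }\rho\le\alpha .
\end{equation}
This loses nothing compared with \cite{SW}. For $\alpha>1$ it follows from the standing assumptions there, and for $\alpha=1$ from condition (TC) there. For $\alpha<1$ it is necessary, with $\rho=\alpha$, for the series $\zeta_k$ to converge.

The walk is \emph{uncorrelated} if $\zeta_k=\theta_k$, and \emph{uncoupled} if $(\theta_k)$ and $(J_k)$ are independent. We consider two cases, each with a known limit, where $D^{-1}_t=\inf\{s:D_s>t\}$.
\begin{enumerate}
\item[(I)] The walk is uncorrelated, the pairs $(\theta_k,J_k)$ are i.i.d., and \eqref{eq:doa} holds jointly. The two entries of a pair may be dependent (\emph{coupled}). Then $X^n\Rightarrow X$ in J1, where $X$ is the right-continuous version of $t\mapsto Z(D^{-1}_t-)$ \cite{SH}.
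\item[(II)] The walk is uncoupled. Then $X^n\Rightarrow X=(\sum_jc_j)Z_{D^{-1}}$ in M1 \cite{AT,MNX}; see also Remark \ref{rem:M1}.
\end{enumerate}
In case (II), $X$ is a time change of a L\'evy process and hence a semimartingale \cite[Cor.~10.12]{Jacod}. It remains one if independent information is added at time zero.

We need three classical facts. First, there is a constant $C_0$ such that, for all $a>0$,
\begin{equation}\label{eq:trunc}
\Pro(|\theta_1|>a)\le C_0a^{-\alpha},\quad
\bigl|\E[\theta_1;|\theta_1|\le a]\bigr|\le C_0a^{1-\alpha},\quad
\E[\theta_1^2;|\theta_1|\le a]\le C_0a^{2-\alpha}.
\end{equation}
For $a=k^{1/\alpha}$ this is part of the criterion for convergence of i.i.d.\ sums \cite[Cor.~15.16]{Kallenberg}. The first bound fills the gaps between these values, and $a<1$ is trivial.

Second, $E^n$ converges weakly, locally uniformly, to the continuous process $D^{-1}$ \cite[Cor.~3.4]{MS}.

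Third, let $\beta<1$ and $t>0$. By the Dynkin--Lamperti theorem \cite[Sect.~XIV.3]{Feller}, both $t-\sigma_{N(nt)}$ and $\sigma_{N(nt)+1}-t$ have strictly positive limits in law. Thus
\begin{equation}\label{eq:gap}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Pro\bigl(|\sigma_k-t|<\delta\text{ for some }k\bigr)=0.
\end{equation}
The paths that are constant on a given open interval form a closed set, so $X$ is a.s.\ constant near $t$. In particular, $X$ has no fixed discontinuities. The latter also holds for moving averages.

\subsection{Step integrals and a maximal inequality}

Paths are c\`adl\`ag on $[0,\infty)$. A tuple of paths is regarded as one vector-valued path, with the strong J1 or M1 topology of \cite{Whitt}. We write
\[
K\cdot Y=\int_0^\bullet K_s\dd Y_s,\qquad |Y|^*_T=\sup_{t\le T}|Y_t|,\qquad \|Y\|_T=\E\bigl[1\wedge|Y|^*_T\bigr].
\]
A \emph{grid} is a deterministic sequence $0=t_0<t_1<\cdots\to\infty$. For a \emph{step function} $g=\sum_ig_i\ind_{(t_i,t_{i+1}]}$ and any path $x$, set $(g\cdot x)_t=\sum_ig_i(x_{t\wedge t_{i+1}}-x_{t\wedge t_i})$. The following hold in both topologies.
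\begin{enumerate}
\item[(S)] For a fixed grid, the map $(x,(g_i))\mapsto(x,g\cdot x)$ is continuous wherever $x$ has no jump on the grid. Here $x$ may be a vector and the $g_i$ matrices.
\item[(A)] Suppose that $Y^{n,\eps}\Rightarrow Y^\eps$ for each $\eps$, and that $\|Y^\eps-Y\|_T+\limsup_n\|Y^{n,\eps}-Y^n\|_T\to0$ as $\eps\to0$, for every $T$. Then $Y^n\Rightarrow Y$.
\end{enumerate}
For (S), convergence to such an $x$ can be checked on each $[t_i,t_{i+1}]$. There $(x,g\cdot x)$ is an affine image of $x$ with convergent coefficients, so the same time changes or parametrisations apply. Statement (A) is \cite[Thm.~3.2]{Billingsley}, since the standard metrics satisfy $d(x,y)\le|x-y|^*_T+e^{-T}$.

Let $(\G_k)_{k\in\mathbb Z}$ be any filtration such that $\theta_k$ is $\G_k$-measurable and independent of $\G_{k-1}$.

\begin{lemma}\label{lem:max}
Let $\eps>0$, and let the weights $(h_k)_{k\ge1}$ satisfy one of the following conditions.
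\begin{enumerate}
\item[(a)] $\sum_k|h_k|^\alpha\le\eps$, and $h_k$ is $\G_{k-j-1}$-measurable whenever $c_j>0$.
\item[(b)] We are in case \textup{(I)}, and $h_k=g(L_k)\ind_{\{k\le m\}}$ for an integer $m$ and a deterministic Borel function $g$ with $|g|\le b$ and $mb^\alpha\le\eps$.
\end{enumerate}
Then, with $C$ depending only on $C_0$, $\alpha$ and $\rho$,
\[
\E\Bigl[1\wedge\sup_l\Bigl|\sum_{k=1}^lh_k\zeta_k\Bigr|\Bigr]\le C\eps^{\rho/\alpha}\sum_jc_j^\rho .
\]
\end{lemma}

\begin{proof}
For $c_j>0$, put $M_j=\sup_l|\sum_{k\le l}h_k\theta_{k-j}|$. It suffices to prove that
\begin{equation}\label{eq:weak}
\Pro(M_j>2)\le C_1\eps,\qquad C_1=37C_0 .
\end{equation}
Indeed, multiplying the weights by $2c_j/x$ then gives
\[
\Pro(c_jM_j>x)\le1\wedge C_1\eps(2c_j/x)^\alpha\le(C_1\eps)^{\rho/\alpha}(2c_j/x)^\rho ,
\]
and we integrate over $x\in(0,1)$ and sum over $j$. In proving \eqref{eq:weak} we may assume $C_0\eps\le1$.

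(a) Let $y_k=h_k\theta_{k-j}\ind_{\{|h_k\theta_{k-j}|\le1\}}$. Condition on $\G_{k-j-1}$ and use \eqref{eq:trunc} with $a=1/|h_k|$. The probability that $y_k\ne h_k\theta_{k-j}$, the modulus of the mean of $y_k$, and its second moment are then each at most $C_0|h_k|^\alpha$. So the truncation changes some term with probability at most $C_0\eps$, and the conditional means contribute at most $C_0\eps\le1$. By Doob's inequality, the remaining martingale leaves $[-1,1]$ with probability at most $C_0\eps$.

(b) Write $\theta_k\ind_{\{b|\theta_k|\le1\}}=\mu+\xi_k$, where $\xi_k$ has mean zero and variance $v$. By \eqref{eq:trunc}, each of $m\Pro(b|\theta_1|>1)$, $mb|\mu|$ and $mb^2v$ is at most $C_0\eps$. The truncation and the mean are thus handled as in (a), and it remains to bound the partial sums of $h_k\xi_k$.

Put $W_k=\xi_1+\dots+\xi_k$, and consider the decreasing $\sigma$-fields $\mathcal R_k=\sigma(L_l,W_l:l\ge k)$. Permuting the first $k$ pairs $(\theta_i,J_i)$ leaves these generators unchanged, so $\E[\xi_k\mid\mathcal R_k]=W_k/k$. Since $h_k$ is $\mathcal R_k$-measurable, the variable
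\[
d_k=h_k(\xi_k-W_k/k)
\]
is $\mathcal R_{k-1}$-measurable, with $\E[d_k\mid\mathcal R_k]=0$ and $\E d_k^2\le b^2v$. Hence $d_m,d_{m-1},\dots,d_1$ are martingale differences. Each $d_1+\dots+d_l$ is a difference of two values of this martingale, so Doob's $L^2$ inequality gives
\[
\Bigl\|\max_{l\le m}\Bigl|\sum_{k\le l}h_k\xi_k\Bigr|\Bigr\|_{L^2}
\le4b\sqrt{mv}+b\sum_{k\le m}\sqrt{v/k}\le6b\sqrt{mv}\le6\sqrt{C_0\eps}.
\]
Chebyshev's inequality completes the proof of \eqref{eq:weak}.
\end{proof}

Part (a) is a discrete form of the weak-type inequality for stable integrals in \cite{GM,RW}. Its truncation is standard and also appears in \cite{SWctrw}. Part (b) rests on Doob's reverse martingale of sample means. The idea of reversing time to make a right-endpoint integrand predictable comes from \cite{JP,FPS}.

\begin{remark}\label{rem:M1}
Published versions of the limit in (II) carry various extra hypotheses. Under \eqref{eq:doa} and \eqref{eq:c} alone, it follows from (I) by a familiar argument (compare \cite{AT,BJL}). Write $X^n=\sum_jc_jX^{n,j}$, where $X^{n,j}$ has innovations $\theta_{k-j}$. Each $X^{n,j}$ has the law of $X^{n,0}$. Moreover $X^{n,j}_t-X^{n,0}_t\to0$ in probability, since all but at most $2j$ terms cancel and $N$ is independent of $(\theta_k)$. So the $X^{n,j}$ converge jointly, in the product J1 topology, to one and the same process $Z_{D^{-1}}$. Addition is M1 continuous at real paths with no jumps of opposite sign at a common time \cite[Thm.~12.7.3]{Whitt}, which settles finite sums over $j$. Lemma \ref{lem:max}(a) gives, for every $M>0$,
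\[
\Bigl\|\sum_{j>q}c_jX^{n,j}\Bigr\|_T\le CM^{\rho/\alpha}\sum_{j>q}c_j^\rho+\Pro(E^n_T>M).
\]
Let $q\to\infty$, then $M\to\infty$, and apply (A).
\end{remark}

\section{Deterministic integrands in statistical mechanics}\label{sec:det}

Scalas \& Viles \cite{SV} were led to integrals $f\cdot X^n$ by a damped oscillator that receives random kicks. They considered a fixed continuous $f$ and symmetric, uncoupled, uncorrelated jumps. Their argument, like that of Burr \cite{Burr}, passes through the general theorems of \cite{JMP,KP}. We instead approximate by step functions, as is customary for weighted sums of i.i.d.\ variables (compare \cite{KM}).

\begin{theorem}\label{thm:main}
Let $X^n$ be a CTRW satisfying \eqref{eq:doa} and \eqref{eq:c}, with $\alpha\in(0,2]$ and $\beta\in(0,1)$. Let $f_n,f$ be deterministic c\`adl\`ag functions with $f_n\to f$ in \textup{M1}. Then
\[
\Bigl(X^n,\int_0^\bullet f_n(s)\dd X^n_s\Bigr)\Rightarrow\Bigl(X,\int_0^\bullet f(s)\dd X_s\Bigr),
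\]
in \textup{J1} in case \textup{(I)} and in \textup{M1} in case \textup{(II)}. The integral on the right is the limit of step integrals constructed in the proof. It equals the It\^o integral whenever $X$ is a semimartingale.
\end{theorem}

\begin{proof}
\emph{Small integrands.} Let $g$ be deterministic and Borel, with $|g|\le b$ on $(0,T]$. Apply Lemma \ref{lem:max} to
\[
h_k=n^{-\beta/\alpha}g(\sigma_k)\ind_{\{\sigma_k\le T,\ k\le Mn^\beta\}} .
\]
In case (I) use part (b). In case (II) use part (a), with all waiting times included in every $\G_k$. This gives $\|g\cdot X^n\|_T\le C'M^{\rho/\alpha}b^\rho+\Pro(E^n_T>M)$ for every $M>0$. Since $(E^n_T)_n$ is tight, there is a function $\omega_T$ with $\omega_T(0+)=0$ such that
\begin{equation}\label{eq:small}
\|g\cdot X^n\|_T\le\omega_T(b)\qquad\text{for all $n$ and all such $g$.}
\end{equation}

\emph{Step integrands.} If $g$ is a step function, then $(X^n,g\cdot X^n)\Rightarrow(X,g\cdot X)$ by (S), because $X$ has no fixed discontinuities. In particular, \eqref{eq:small} holds for $g\cdot X$ too. Choose step functions $g^\eps$ with $|f-g^\eps|\le\eps$ off their grids. Then $|g^\eps-g^{\eps'}|\le\eps+\eps'$, so $g^\eps\cdot X$ converges in every $\|\cdot\|_T$ as $\eps\to0$. The limit does not depend on the choices made, and we call it $f\cdot X$. If $X$ is a semimartingale, this is the It\^o integral by dominated convergence, since $X$ a.s.\ does not jump where $f$ does.

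\emph{The error.} Fix $\eps$ and $T$, and let $B_\delta$ be the open $\delta$-neighbourhood of the finitely many grid points of $g^\eps$ in $(0,T]$. M1 convergence implies convergence of the completed graphs. So if $s_n\to s$, the distance from $f_n(s_n)$ to the segment $[f(s-),f(s)]$ tends to zero, where $f(0-)=f(0)$. For $s\in[0,T]\setminus B_\delta$, this segment lies within $\eps$ of the constant value that $g^\eps$ takes at positive times near $s$. By compactness, $|f_n-g^\eps|\le2\eps$ on $(0,T]\setminus B_\delta$ for all large $n$. For these $n$, \eqref{eq:small} gives
\[
\|(f_n-g^\eps)\cdot X^n\|_T\le\omega_T(2\eps)+\Pro(\sigma_k\in B_\delta\text{ for some }k).
\]
By \eqref{eq:gap}, the last term vanishes as $n\to\infty$ and then $\delta\to0$. Now apply (A).
\end{proof}

The proof is unchanged if $f_n(s)$ is replaced by $f_n(s-)$.

Case (I) is \cite[Prop.~2.1]{SW}, whose assumption on common discontinuities turns out to hold automatically. For coupled walks with $\alpha\ge1$, the current version of \cite[Thm.~3.5]{SWctrw} obtains good decompositions under an extra condition, which for $\alpha>1$ reads $\E[\theta_1\mid J_1]=0$. Reversing time avoids this condition, and we neither use nor claim that $X$ is a semimartingale for such walks.

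Case (II) contains \cite[Props.~2.2 and 2.3]{SW}. It replaces (TC) by \eqref{eq:c}, and it needs neither symmetry at $\alpha=1$ nor a bound on $f_n'$.

\section{Random integrands in econometrics}\label{sec:econ}

Least squares estimation of a cointegration relation leads to the integral of one partial sum process against another. Paulauskas \& Rachev \cite{PR} treated i.i.d.\ innovations with indices in $(1,2]$, and \cite[Sect.~3]{SW} allows all indices as well as linear processes. We first extend the argument above to random integrands. Riemann sums on a fixed grid, as in Skorokhod \cite[Ch.~2, \S3]{Skorokhod}, suffice because the clock $E^n$ has a continuous limit.

Let $X^n$ be a moving average or an uncoupled CTRW. Take a filtration $(\G_k)$ as before, possibly depending on $n$, with all waiting times included in every $\G_k$. Call a c\`adl\`ag process $H^n$ \emph{non-anticipating} if $H^n_t\ind_{\{t<\sigma_k\}}$ is $\G_{k-j-1}$-measurable for all $t$ and $k\ge1$ whenever $c_j>0$. This can be arranged if $H^n$ is independent of the innovations and waiting times. It also holds if $X^n$ is uncorrelated and $H^n$ is adapted to
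\begin{equation}\label{eq:filt}
\mathcal F^n_t=\sigma\bigl(N(ns),X^n_s:s\le t\bigr),
\end{equation}
which is the filtration used in \cite{SW}.

As in \cite{Jakubowski,SW}, let $N^T_\delta(H)$ be the largest number of disjoint intervals $[s,t]\subseteq[0,T]$ with $|H_t-H_s|>\delta$. We shall assume that
\begin{equation}\label{eq:tight}
(|H^n|^*_T)_n\quad\text{and}\quad(N^T_\delta(H^n))_n\quad\text{are tight for all }T,\delta>0.
\end{equation}
This holds if $H^n$ converges weakly in M1 or J1. Indeed, M1 convergent paths have uniformly convergent, hence bounded and equicontinuous, parametrisations, and Skorokhod's representation theorem applies. By uniform continuity on compacts, \eqref{eq:tight} passes from $H^n$ to $\varphi(H^n)$ for any continuous $\varphi$.

\begin{prop}\label{prop:random}
Let $X^n$ be a moving average or an uncoupled CTRW, and a coordinate of a c\`adl\`ag process $V^n$. Let $H^n$ be non-anticipating and satisfy \eqref{eq:tight}. Suppose that, for a c\`adl\`ag pair $(V,H)$ and a dense set $\T\subseteq(0,\infty)$ of a.s.\ continuity times of $V$,
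\begin{equation}\label{eq:fdd}
(V^n,H^n_{t_1},\dots,H^n_{t_l})\Rightarrow(V,H_{t_1},\dots,H_{t_l})\qquad\text{for all }t_1,\dots,t_l\in\T,
\end{equation}
with \textup{J1} or \textup{M1} on the first entry. If the limiting coordinate $X$ is a semimartingale for a filtration to which $H$ is adapted, then
\[
(V^n,H^n_-\cdot X^n)\Rightarrow(V,H_-\cdot X)
\]
in the same topology. Finitely many such integrals may be appended at once if \eqref{eq:fdd} holds jointly for their integrands.
\end{prop}

\begin{proof}
\emph{Small integrands.} Put $A^n_t=t+E^n_t$; the term $t$ is only needed in Section \ref{sec:fin}. Call $K^n$ \emph{admissible} if $K^n_{\sigma_k}$ is $\G_{k-j-1}$-measurable whenever $c_j>0$. Call the sequence \emph{negligible} if $\int_0^T|K^n|^p\dd A^n\to0$ in probability for all $p,T>0$. We claim that
\begin{equation}\label{eq:negl}
\|K^n\cdot X^n\|_T\to0\qquad\text{whenever $K^n$ is admissible and negligible.}
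\end{equation}
Take $h_k=n^{-\beta/\alpha}K^n_{\sigma_k}\ind_{\{\sigma_k\le T\}}$, and replace $h_k$ by zero if $\sum_{i\le k}|h_i|^\alpha>\eps$. Lemma \ref{lem:max}(a) yields
\[
\|K^n\cdot X^n\|_T\le C'\eps^{\rho/\alpha}+\Pro\Bigl(\int_0^T|K^n|^\alpha\dd E^n>\eps\Bigr),
\]
which proves the claim.

\emph{Step integrands.} For a grid $\pi$ with $t_i\in\T$ for $i\ge1$, put $H^{n,\pi}=\sum_{i\ge1}H^n_{t_i}\ind_{(t_i,t_{i+1}]}$, and define $H^\pi$ likewise. By \eqref{eq:fdd} and (S), $(V^n,H^{n,\pi}\cdot X^n)\Rightarrow(V,H^\pi\cdot X)$. As the mesh tends to zero, $H^\pi\to H_-$ pointwise on $(0,\infty)$. Hence $\|(H^\pi-H_-)\cdot X\|_T\to0$, by dominated convergence for stochastic integrals.

\emph{The error.} Let $\pi_n$ be any such grids with mesh tending to zero. The integrand $K^n=H^n_--H^{n,\pi_n}$ is admissible. Up to time $T$, it exceeds $\delta$ in modulus on at most $1+N^T_\delta(H^n)$ cells. Therefore
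\[
\int_0^T|K^n|^p\dd A^n\le\delta^pA^n_T+\bigl(2|H^n|^*_T\bigr)^p\bigl(1+N^T_\delta(H^n)\bigr)\max_i\bigl(A^n_{t_{i+1}\wedge T}-A^n_{t_i\wedge T}\bigr).
\]
The maximum tends to zero in probability, since $A^n$ has a continuous limit. So $K^n$ is negligible, and $\|K^n\cdot X^n\|_T\to0$ by \eqref{eq:negl}. As the sequence $\pi_n$ was arbitrary, $\limsup_n\|(H^n_--H^{n,\pi})\cdot X^n\|_T$ tends to zero with the mesh of $\pi$. Now apply (A). For several integrals, use the same grid for all of them.
\end{proof}

The next statement gives \cite[Props.~3.1 and 3.3]{SW}, after a linear change of time and restriction to a bounded interval.

\begin{prop}
\textup{(i)} Let $(u_k,v_k)$ be i.i.d.\ in $\R^{p+q}$. Put
\[
Z^{n,i}_t=n^{-1/\alpha_i}\sum_{1\le k\le nt}u^{(i)}_k,\qquad\tilde Z^{n,j}_t=n^{-1/\tilde\alpha_j}\sum_{1\le k\le nt}v^{(j)}_k,\qquad\alpha_i,\tilde\alpha_j\in(0,2].
\]
Suppose that $(Z^n_1,\tilde Z^n_1)\Rightarrow(Z_1,\tilde Z_1)$, for a L\'evy process $(Z,\tilde Z)$ whose coordinates are strictly stable with these indices. Then, in \textup{J1},
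\[
\Bigl(Z^n,\tilde Z^n,\int_0^\bullet Z^n_{s-}\otimes\mathrm d\tilde Z^n_s\Bigr)\Rightarrow\Bigl(Z,\tilde Z,\int_0^\bullet Z_{s-}\otimes\mathrm d\tilde Z_s\Bigr).
\]

\textup{(ii)} Let $Z^n,\tilde Z^n$ be moving averages as in Section \ref{sec:setup}, with independent sequences of innovations and limits $cZ,\tilde c\tilde Z$. Let $f:\R\to\R$ be continuous. Then $\tilde Z$ is a semimartingale for the filtration of $(Z,\tilde Z)$, and, in \textup{M1},
\[
\bigl(\tilde Z^n,f(Z^n_-)\cdot\tilde Z^n\bigr)\Rightarrow\bigl(\tilde c\tilde Z,\tilde c\,f(cZ_-)\cdot\tilde Z\bigr).
\]
\end{prop}

\begin{proof}
In both parts $(Z,\tilde Z)$ is a L\'evy process, hence a semimartingale. In (i), Skorokhod's invariance principle gives $V^n=(Z^n,\tilde Z^n)\Rightarrow(Z,\tilde Z)$ in J1 \cite[Thm.~16.14]{Kallenberg}. Apply Proposition \ref{prop:random} to the pairs $(Z^{n,i},\tilde Z^{n,j})$, with $\G_k=\sigma(u_l,v_l:l\le k)$. In (ii), apply it to $V^n=\tilde Z^n$ and the independent integrand $H^n=f(Z^n)$.
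\end{proof}

\section{Trading gains in mathematical finance}\label{sec:fin}

Duffie \& Protter \cite{DP} asked when the gains from trading converge along with the prices. In \cite[Sect.~4]{SW} this question is posed for exponentials of uncorrelated CTRWs, with limiting price $S_t=e^{X_t+rt}$. We work with
\[
S^n_t=e^{X^n_t+rt}.
\]
The model in \cite{SW} has $r\sigma_{N(nt)}$ in place of $rt$, so the two agree for $r=0$. For $r\ne0$, that model does not converge to the stated limit $S$. Indeed, by \eqref{eq:gap} any limit of it is a.s.\ constant near each fixed $t>0$, whereas $S$ is not.

\subsection{On uncoupled prices}

With this correction, we obtain \cite[Prop.~4.3]{SW} and the uncoupled case of \cite[Prop.~4.1]{SW}. We consider one asset. For several assets, the proof applies coordinatewise on a common grid.

\begin{prop}\label{prop:fin}
Let $X^n$ be an uncorrelated, uncoupled CTRW, and let $H^n$ be c\`adl\`ag and adapted to \eqref{eq:filt}. Suppose that \eqref{eq:tight} holds, and that \eqref{eq:fdd} holds in \textup{J1} with $V^n=S^n$. Then $S$ is a semimartingale for the filtration generated by $(H,S)$, and
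\[
(S^n,H^n_-\cdot S^n)\Rightarrow(S,H_-\cdot S)\quad\text{in \textup{J1}.}
\]
If $(H^n,S^n)\Rightarrow(H,S)$ in \textup{J1}, then \eqref{eq:tight} and \eqref{eq:fdd} hold automatically, and $(H^n,S^n,H^n_-\cdot S^n)\Rightarrow(H,S,H_-\cdot S)$ in \textup{J1}.
\end{prop}

\begin{proof}
The proof of Proposition \ref{prop:random} uses the form of the integrator only through \eqref{eq:negl}. So it applies with $V^n=S^n$ or $V^n=(H^n,S^n)$, once we show that $S^n$ satisfies \eqref{eq:negl} and that $S$ is a semimartingale.

Let $K^n$ be admissible and negligible, and put $\Delta_k=n^{-\beta/\alpha}\theta_k$. Then
\[
(K^n\cdot S^n)_t=\bigl((K^nS^n_-)\cdot X^n\bigr)_t+r\int_0^tK^n_sS^n_s\dd s+\sum_{\sigma_k\le t}K^n_{\sigma_k}S^n_{\sigma_k-}\bigl(e^{\Delta_k}-1-\Delta_k\bigr).
\]
Since $|X^n|^*_T$ is tight, $K^nS^n_-$ is again admissible and negligible. So the first two terms vanish uniformly on $[0,T]$ in probability. The third is at most a tight factor times $\sum_k(h_k\theta_k)^2$, where $h_k=n^{-\beta/\alpha}|K^n_{\sigma_k}|^{1/2}\ind_{\{\sigma_k\le T\}}$. Here $\sum_k|h_k|^\alpha\to0$ in probability. After stopping this sum at $\eps$ as before, \eqref{eq:trunc} gives $\E[1\wedge\sum_k(h_k\theta_k)^2]\le2C_0\eps$. This proves \eqref{eq:negl} for $S^n$.

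For the semimartingale property we follow \cite{JMP}. What we have just proved implies that
\[
\kappa(b):=\limsup_n\,\sup\bigl\{\|K\cdot S^n\|_T:K\text{ admissible},\ |K|\le b\bigr\}\to0\quad\text{as }b\to0.
\]
Let $K=\sum_{i<l}\phi_i\ind_{(t_i,t_{i+1}]}$, where $t_0<\dots<t_l<T$ are deterministic and $|\phi_i|\le b$. Suppose first that all $t_i$ lie in $\T$, and that each $\phi_i$ is a continuous function of the values of $(H,S)$ at finitely many times in $\T\cap[0,t_i]$. The same functions of $(H^n,S^n)$ define admissible integrands, so \eqref{eq:fdd} gives
\[
\E\bigl[1\wedge|(K\cdot S)_T|\bigr]\le\kappa(b).
\]
This bound extends to arbitrary times $t_i$ and to all $\phi_i$ measurable at time $t_i$ for the usual augmentation of the filtration of $(H,S)$. To see this, move the times slightly to the right into $\T$, approximate the $\phi_i$ in probability by functions of the above kind, and use the right-continuity of $S$. Hence, on each bounded time interval, the integrals of elementary predictable processes bounded by one are bounded in probability. By the Bichteler--Dellacherie theorem \cite[Thm.~VIII.80]{DM}, this makes $S$ a semimartingale.
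\end{proof}

\subsection{On coupled prices}

The setting of \cite[Prop.~4.1]{SW} also allows coupled walks, for which the conclusion can fail. The time since the last price move may reveal the sign of the next one.

Take $r=0$ and $\alpha=2$, and let the $\theta_k$ be fair signs. Let the $Q_k$ be i.i.d.\ positive integers, independent of the signs, with $\Pro(Q_1>x)\sim x^{-\beta}$. Put $J_k=2Q_k+\ind_{\{\theta_k=-1\}}$. We are then in case (I), and $\theta_k=(-1)^{J_k}$. The strategy
\[
H^n_t=n^{-\beta/2}\,(-1)^{\lfloor nt\rfloor+1-L_{N(nt)}}\big/S^n_t
\]
is c\`adl\`ag and adapted to \eqref{eq:filt}, and $(H^n,S^n)\Rightarrow(0,S)$ in J1. However, $H^n_{\sigma_k-}S^n_{\sigma_k-}=n^{-\beta/2}\theta_k$, so
\[
(H^n_-\cdot S^n)_t=n^{-\beta/2}\sum_{k=1}^{N(nt)}\theta_k\bigl(e^{n^{-\beta/2}\theta_k}-1\bigr)=(1+o(1))E^n_t\Rightarrow D^{-1}_t>0\qquad(t>0).
\]
Thus adapted integrands require some restriction on the coupling, such as the conditional centring in \cite[Thm.~3.6]{SWctrw}. We do not reprove that variant.

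\section{Invested reserves in insurance mathematics}\label{sec:ins}

An insurer with constant initial capital $U_0$ and net cash flow $P^n$ invests in an asset with price $S^n=e^{R^n}$. Its reserve is
\[
U^n=e^{R^n}\bigl(U_0+e^{-R^n_-}\cdot P^n\bigr).
\]
Define $S$ and $U$ in the same way from the limits $R$ and $P$. Paulsen \& Gjessing \cite{PG} obtained diffusion limits for such reserves. The following result contains \cite[Prop.~5.1]{SW}, where $R^n$ is also a CTRW.

\begin{prop}
Let $P^n$ be a moving average or an uncoupled CTRW as in Section \ref{sec:setup}, with limit $P$. Let $R^n$ be independent of its innovations and waiting times, with $R^n\Rightarrow R$ in \textup{M1}, and take $R$ independent of $P$. Then $(S^n,P^n,U^n)\Rightarrow(S,P,U)$ in \textup{M1}. If both $R^n$ and $P^n$ converge in \textup{J1}, then so does the triple.
\end{prop}

\begin{proof}
Since $P$ has no fixed discontinuities and is independent of $R$, the two a.s.\ have no common jumps. In either topology, convergent paths whose limits have no common jumps also converge as a pair; see \cite[Prop.~VI.2.2]{JS} and \cite[Sect.~12.6]{Whitt}. Hence $V^n=(R^n,P^n)\Rightarrow(R,P)$. Proposition \ref{prop:random} with $H^n=e^{-R^n}$ gives
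\[
\bigl(R^n,P^n,e^{-R^n_-}\cdot P^n\bigr)\Rightarrow\bigl(R,P,e^{-R_-}\cdot P\bigr).
\]
It remains to compose with $\Phi(u,v,w)=(e^u,v,e^u(U_0+w))$. In J1, composition with a continuous map is continuous.

In M1, paths $x_n$ converge to $x$ if and only if they converge on a dense set containing $0$, and the distance from $x_n(t_n')$ to the segment $[x_n(t_n),x_n(t_n'')]$ vanishes whenever $t_n<t_n'<t_n''$ have a common finite limit $t$ \cite[Thm.~12.5.1]{Whitt}. Let $x_n\to x$, where $x$ is a path of the limiting triple. Any subsequential limits $z,z',z''$ of these three values lie on $[x(t-),x(t)]$ and satisfy $z'\in[z,z'']$. Along that segment, either $u$ or $(v,w)$ is constant, so $\Phi$ maps it monotonically onto a segment. Therefore $\Phi(z')\in[\Phi(z),\Phi(z'')]$, and $\Phi(x_n)\to\Phi(x)$ in M1. The continuous mapping theorem finishes the proof.
\end{proof}

\end{document}
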